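# Arboricity, Not the Size of the Spectrum, Decides When Message Passing Approximates Laplacian Spectral GNNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message-passing neural networks (MPNNs) can approximate a spectral filter when the spectra of the input graphs are uniformly bounded. For the combinatorial Laplacian this means bounded degree, which excludes even the class of trees. We determine what happens beyond this assumption. On a subgraph-closed class, MPNNs can uniformly approximate some nonconstant bounded Laplacian filter if and only if the class has bounded arboricity. On trees or planar graphs, a bounded response $h$ is approximable if and only if $s\mapsto h(s^2)$ is uniformly continuous. If this function has bandwidth $\sigma$ and every subgraph has at most $k$ edges per node, the required depth is of order $\sigma\sqrt k$, whatever the maximum degree. The leading constant is exactly one as $k\to\infty$. Our networks are linear in the signal, while our lower bounds apply to nonlinear networks of any width.

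## 1 Introduction

Graph neural networks (GNNs) propagate information in two main ways. An MPNN exchanges messages along edges for a fixed number of rounds. A spectral GNN applies a function of a graph operator, which can couple all nodes in one layer.

Vasileiou et al. (2026) compare the two families by *approximation capacity*: one MPNN has to imitate a given spectral GNN on all graphs of a distribution. They obtain approximation when the spectra are uniformly bounded. They also show that polynomial filters fail on complete graphs, using the response $\sin\lambda$ of the adjacency matrix.

This raises the question of whether an unbounded spectrum is really what obstructs message passing. Complete graphs do not decide it. On $K_{n+1}$ we have
$$h(A)x=h(-1)x+\big(h(n)-h(-1)\big)\bar x\mathbf 1,$$
where $\bar x$ is the mean of $x$, and one MPNN layer with a continuous update computes this. On the other hand, a node of degree $d$ already forces a Laplacian eigenvalue above $d$. Hence the positive result says nothing about sparse graphs with hubs.

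*In this paper*, we answer the question for the combinatorial Laplacian. The obstruction is the presence of dense subgraphs. Hubs restrict only how fast the response may oscillate at large eigenvalues.

**Present work.** Specifically, we

1. bound the best error of an $r$-layer MPNN on sparse graphs from both sides, and characterize the approximable responses (Section 3.1);
2. find the exact asymptotic trade-off between depth and error (Section 3.2);
3. show that on every subgraph-closed class of unbounded arboricity, no MPNN beats multiplication by a constant (Section 3.3);
4. extend this dichotomy to deep spectral GNNs with graph-level outputs (Section 3.4).

**Related work.** Filters are usually localized by polynomial approximation on the spectral interval (Hammond et al., 2011; Benzi et al., 2013). For the Laplacian, the resulting depth grows with the maximum degree, and on the class of all trees every nonconstant polynomial has infinite error. Levie et al. (2019) implement rational filters by Jacobi iterations, with a convergence bound that also depends on the maximum degree. Our explicit network is a bank of such iterations. Ravi (2026) relates depth to a condition number for inverse Laplacians of power grids. Heat kernel bounds for unbounded Laplacians (Bauer et al., 2017; Keller and Rose, 2022) use intrinsic metrics. Most edges at a hub are short in such a metric, so these bounds are not uniform in the number of hops.

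Several of our tools come from earlier work. Bonnefont et al. (2015) characterize sparsity by quadratic-form inequalities, and Lemma 9(a,b) is a version of theirs. Treating a filter as a function of $\sqrt L$ follows Cheeger et al. (1982). Exponential conjugation is due to Combes and Thomas (1973), and numerical ranges were used for decay bounds by Benzi and Boito (2014). Quadrature on parabolic contours is standard (Trefethen et al., 2006). Montanaro and Shao (2024) derive lower bounds for matrix functions from polynomial approximation. Najafgholizadeh and Afsharchi (2026) use Gaussian inputs to show that nonlinear readouts cannot beat linear filters on a lattice, and Lemma 14 is a worst-case argument in that spirit. To our knowledge, the characterizations and the degree-independent depth bounds below are new.

## 2 Background

**Basics.** We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $\|\cdot\|_\infty$ for the supremum of a function over its real domain. We put $\operatorname{osc}h=\sup h-\inf h$.

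**Graphs.** Graphs $G=(V,E)$ are finite and simple. They have degrees $d_v$, degree matrix $D$, adjacency matrix $A$ and Laplacian $L=D-A$. For $k\in\mathbb N$, let $\mathcal S_k$ be the class of graphs in which every subgraph on $m$ nodes has at most $km$ edges. Equivalently, the edges can be oriented with all out-degrees at most $k$ (Hakimi, 1965). Let $\mathcal S_{k,\Delta}\subseteq\mathcal S_k$ consist of the graphs of maximum degree at most $\Delta$.

A class has *bounded arboricity* exactly when it lies in some $\mathcal S_k$. Trees lie in $\mathcal S_1$ and planar graphs in $\mathcal S_3$.

### 2.1 Message-passing neural networks

An $r$-layer MPNN performs $r$ updates
$$x_v^{(t+1)}=\mathsf{UPD}_t\Big(x_v^{(t)},\ \mathsf{AGG}_t\big(\{\!\{x_u^{(t)}:u\in N(v)\}\!\}\big)\Big).$$
The states have finite dimension, $\mathsf{UPD}_t$ is continuous, and $\mathsf{AGG}_t$ is continuous on multisets of each fixed size. The same maps are used on every graph. We speak of *sum aggregation* if $\mathsf{AGG}_t$ adds up a continuous function of the neighbors' states.

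### 2.2 Spectral GNNs based on Laplacian filters

A *response* is a bounded continuous function $h\colon[0,\infty)\to\mathbb R$. A spectral GNN composes layers $X\mapsto\rho(H_t(L)X+\mathbf 1b_t^\top)$. Here $H_t$ is a matrix of responses that mixes the channels, and $\rho$ is a pointwise Lipschitz activation.

**Definition 1 (Approximation error).** For a graph class $\mathcal C$ and $r\ge1$, let
$$\operatorname{err}_r(h,\mathcal C)=\inf_\Phi\ \sup_{G\in\mathcal C}\ \sup_{0\ne x\in\mathbb R^V}\frac{\|\Phi(G,x)-h(L)x\|}{\|x\|},$$
where $\Phi$ ranges over $r$-layer MPNNs.

**Definition 2 (Band-limited approximation).** Let $\mathcal B_\sigma$ be the set of even entire functions of exponential type at most $\sigma$ that are real and bounded on $\mathbb R$. Put
$$\beta_\sigma(h)=\inf_{F\in\mathcal B_\sigma}\ \sup_{s\in\mathbb R}|h(s^2)-F(s)|.$$
We call $h$ *admissible* if $s\mapsto h(s^2)$ is uniformly continuous.

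We use three classical facts (Akhiezer, 1956):

- Every $F\in\mathcal B_\sigma$ satisfies $|F(z)|\le\|F\|_\infty e^{\sigma|\operatorname{Im}z|}$.
- $\beta_\sigma(h)\to0$ as $\sigma\to\infty$ if and only if $h$ is admissible.
- For $0<\alpha<1$, $\beta_\sigma(h)=O(\sigma^{-\alpha})$ if and only if $h(s^2)$ is $\alpha$-Hölder in $s$.

## 3 Main statements

We organize the results as four statements. All proofs are in the appendix.

### 3.1 S1: On Sparse Graphs, Depth Corresponds to Bandwidth in $\sqrt\lambda$

**Theorem 3 (Two-sided error bound).** For every response $h$ and all $k,r\ge1$,
$$\beta_{48r/\sqrt k}(h)-2^{-r}\|h\|_\infty\ \le\ \operatorname{err}_r(h,\mathcal S_k)\ \le\ \beta_{r/(6\sqrt k)}(h)+10\cdot2^{-r}\|h\|_\infty .$$
The upper bound uses networks that are linear in $x$. For $k=1$, the lower bound already holds on trees.

Informally, on signals living at degree $d$, the adjacency matrix of a graph in $\mathcal S_k$ has size at most $2\sqrt{kd}$. This is unbounded as a perturbation of $\lambda$, but it moves $\sqrt\lambda$ by only about $\sqrt k$.

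**Corollary 4 (Approximable responses).** Let $\mathcal C$ have bounded arboricity and contain all trees.

1. $\operatorname{err}_r(h,\mathcal C)\to0$ if and only if $h$ is admissible.
2. For $0<\alpha<1$, $\operatorname{err}_r(h,\mathcal C)=O(r^{-\alpha})$ if and only if $h(s^2)$ is $\alpha$-Hölder in $s$.
3. If $h$ has a limit at infinity, sum-aggregation MPNNs achieve arbitrarily small error.

**The network.** The upper bound comes from a bank of Jacobi iterations, one for each frequency on an infinite grid. A node $v$ stores only the frequencies near $0$ and near $\pm\sqrt{d_v}$. Thus one finite width serves all degrees.

**Heat kernels.** We have $e^{-ts^2}=\mathbb E\cos(sZ)$ with $Z\sim\mathcal N(0,2t)$. Discarding the event $|Z|>\sigma$ gives $\beta_\sigma\le e^{-\sigma^2/(4t)}$. Hence a single MPNN with
$$O\big(\sqrt{kt\log(1/\varepsilon)}+\log(1/\varepsilon)\big)$$
layers computes $e^{-tL}$ to error $\varepsilon\le1/2$ on all of $\mathcal S_k$.

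**The role of the response and of the operator.** On trees, $\cos\sqrt L$ is approximable. A faster oscillation, or a change of operator, removes every benefit of depth.

**Proposition 5.** On the class of trees, $\operatorname{err}_r(\sin,\cdot)=1$ for every $r$. If $L$ is replaced by $A$ in Definition 1, the error on trees is $\frac12\operatorname{osc}h$ for every $r$ and every bounded continuous $h\colon\mathbb R\to\mathbb R$.

### 3.2 S2: Asymptotically, Hubs Cost No Depth

The constants $48$ and $1/6$ in Theorem 3 both become $1$ in the limit, provided the width may depend on the maximum degree.

**Theorem 6 (Exact trade-off).** Let $r_k/\sqrt k\to\tau\in(0,\infty)$, and let $\Delta_k\ge2k$ be arbitrary integers. Then
$$\beta_\tau(h)\le\liminf_{k\to\infty}\operatorname{err}_{r_k}(h,\mathcal S_{k,\Delta_k})\le\limsup_{k\to\infty}\operatorname{err}_{r_k}(h,\mathcal S_{k,\Delta_k})\le\inf_{\sigma<\tau}\beta_\sigma(h).$$
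The upper bound uses sum aggregation.

Since $\beta_\sigma$ is monotone in $\sigma$, the error converges to $\beta_\tau(h)$ for all but countably many $\tau$. The limit is the same for $\Delta_k=2k$ as for arbitrarily large hubs. By comparison, polynomial approximation on the spectral interval uses degree of order $\tau\sqrt{\Delta_k}$.

For the wave filter $\cos(t\sqrt L)$ the transition is abrupt. Here $\beta_\sigma=0$ for $\sigma\ge t$. For $\sigma<t$ we have $\beta_\sigma=1$, since a better approximant would have more real zeros than Jensen's formula allows. So the optimal error drops from $1$ to $0$ at depth $(1+o(1))\,t\sqrt k$.

### 3.3 S3: Without Sparsity, Depth Does Not Help

**Theorem 7 (Dense classes).** Let $\mathcal C$ be closed under subgraphs and have unbounded arboricity. Then, for every response $h$ and every $r$,
$$\operatorname{err}_r(h,\mathcal C)=\tfrac12\operatorname{osc}h .$$

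Multiplication by a constant attains this error. The theorem does not require $\mathcal C$ to contain cliques, short cycles or regular graphs of large degree. Together with Theorem 3, it shows that a subgraph-closed class has a nonconstant approximable response exactly when its arboricity is bounded.

### 3.4 S4: The Same Boundary Holds for Deep Spectral GNNs

For a network $\Phi$ with scalar node outputs, let $\overline\Phi$ be their mean. We pool by the mean because the graphs have unbounded order.

**Theorem 8 (Approximation capacity).** Let $\mathcal C$ be closed under subgraphs, and let all input features lie in $[-1,1]$.

1. If $\mathcal C$ has bounded arboricity, then for every spectral GNN $\Psi$ with admissible responses and every $\varepsilon>0$, some MPNN $\Phi$ satisfies $\sup|\overline\Psi-\overline\Phi|\le\varepsilon$.
2. Otherwise, the one-layer network $\Psi(G,x)=\operatorname{ReLU}(e^{-L}x)$ satisfies $\sup|\overline\Psi-\overline\Phi|\ge1/4$ for every MPNN $\Phi$.

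Both suprema range over all graphs in $\mathcal C$ and all inputs.

## 4 Outlook

For Laplacian filters, bounded arboricity can replace the assumption of a bounded spectrum, and on subgraph-closed classes nothing weaker can. Our results concern unweighted graphs and bounded responses, with node-level error measured in the Euclidean norm. We leave two questions open: (i) whether the constant of Theorem 6 can be attained with a width independent of the maximum degree; and (ii) whether sum aggregation suffices in Corollary 4 for every admissible response.

## A Two basic estimates

For $F\in\mathcal B_\sigma$ we always write $f(\lambda)=F(\sqrt\lambda)$. This function is entire because $F$ is even.

**Lemma 9.** Let $G\in\mathcal S_k$, let $x\in\mathbb C^V$ be a unit vector, and put $d=\langle x,Dx\rangle$.

(a) $|\langle x,Ax\rangle|\le2\sqrt{kd}$.

(b) $\sqrt{\langle x,Lx\rangle}$ lies in an interval of length $2\sqrt k$ that depends only on $d$ and $k$.

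(c) Let $B_{uv}=\max(d_u,d_v)^{-1/2}$ on edges and $B_{uv}=0$ elsewhere. Then $\|B\|\le2\sqrt k$.

*Proof.* Orient the edges with out-degrees at most $k$, and put $t=\sum_{u\to v}|x_u|^2\le k$. Then $\sum_{u\to v}|x_v|^2=d-t$. Cauchy–Schwarz gives $|\langle x,Ax\rangle|\le2\sqrt{t(d-t)}$, which implies (a).

If $d\le2k$, then $0\le\langle x,Lx\rangle\le2d\le4k$. If $d>2k$, then $t(d-t)\le k(d-k)$, so $\langle x,Lx\rangle$ lies between the two numbers $(\sqrt{d-k}\pm\sqrt k)^2$. This proves (b).

For (c), Cauchy–Schwarz gives $|\langle x,Bx\rangle|\le2\sum_{u\to v}|x_u||x_v|d_v^{-1/2}\le2\sqrt k$. ∎

**Lemma 10.** Let $F\in\mathcal B_\sigma$ and let $T$ be a complex square matrix. Suppose that for each unit vector $x$ we can write $\langle x,Tx\rangle=\xi_1\xi_2$ with $|\xi_1-\bar\xi_2|\le2b$. Then
$$\|f(T)\|\le(1+\sqrt2)\|F\|_\infty e^{\sigma b}.$$

*Proof.* We have
$$4\big|\operatorname{Im}\sqrt{\xi_1\xi_2}\big|^2=2|\xi_1\xi_2|-2\operatorname{Re}(\xi_1\xi_2)\le|\xi_1-\bar\xi_2|^2 .$$
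So $|f|\le\|F\|_\infty e^{\sigma b}$ on the numerical range $W(T)=\{\langle x,Tx\rangle:\|x\|=1\}$. By the theorem of Crouzeix and Palencia (2017), every entire $f$ satisfies $\|f(T)\|\le(1+\sqrt2)\sup_{W(T)}|f|$. ∎

## B Upper bounds

### B.1 One network for all degrees

We first expand the filter by walk length.

**Lemma 11.** Let $F\in\mathcal B_\sigma$ with $\sigma>0$, let $G\in\mathcal S_k$, and write $f(D-zA)=\sum_{n\ge0}z^nM_n$. For $n\ge1$,
$$\|M_n\|\le(1+\sqrt2)\|F\|_\infty\big(e\sigma\sqrt k/n\big)^n .$$

*Proof.* For a unit vector $x$, Lemma 9(a) gives $\langle x,(D-zA)x\rangle=\sqrt d\,(\sqrt d-z\alpha)$ with $|\alpha|\le2\sqrt k$. Lemma 10 therefore yields
$$\|f(D-zA)\|\le(1+\sqrt2)\|F\|_\infty e^{\sigma\sqrt k|z|}.$$
Apply Cauchy's estimate on the circle $|z|=n/(\sigma\sqrt k)$. ∎

The matrix $M_n$ is local, but its entries depend on the whole degree sequence of a walk. The next lemma shows that finite width still suffices.

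**Lemma 12.** Fix $F\in\mathcal B_\sigma$, $k,r\ge1$ and $\delta>0$. Some $r$-layer MPNN computes a linear map within operator norm $\delta$ of $\sum_{n<r}M_n$ on every $G\in\mathcal S_k$. If $F(s+\mathrm i)\to0$ as $s\to\pm\infty$, sum aggregation suffices.

*Proof.* Constants $C$ depend only on $F,\sigma,k,r$.

**Walk coefficients.** We have $M_0=f(D)$. Let $1\le n<r$. Expand $(\zeta-D+zA)^{-1}$ in powers of $z$ inside Cauchy's formula. This shows that $(M_n)_{uv}$ is $(-1)^n$ times the sum, over walks $v_0,\dots,v_n$ from $u$ to $v$, of
$$\frac1{2\pi\mathrm i}\oint\frac{f(\zeta)\,d\zeta}{\prod_{\ell=0}^n(\zeta-d_{v_\ell})}=\int_{\mathbb R}\Omega(s)\,ds,\qquad\Omega(s)=\frac{\mathrm i}{\pi}\,\frac{(s+\mathrm i)F(s+\mathrm i)}{\prod_{\ell=0}^n\big((s+\mathrm i)^2-d_{v_\ell}\big)}.$$
Here we moved the contour to the parabola $\zeta=(s+\mathrm i)^2$. This is allowed because $f$ is bounded inside the parabola and $n\ge1$.

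**A majorant.** Fix a walk. Put $s_\ell=\sqrt{d_{v_\ell}}$ and $\Pi=\prod_{\ell=1}^n\max(s_{\ell-1},s_\ell)$. Define the following functions of $s$:
$$a_\ell=\big||s|-s_\ell+\mathrm i\big|,\qquad b_\ell=\big||s|+s_\ell+\mathrm i\big|,\qquad b=|s+\mathrm i|.$$
The product in the denominator of $\Omega$ has modulus $\prod_\ell a_\ell b_\ell$. Since $b_\ell\ge\max(b,s_\ell)$, we have $\max(s_{\ell-1},s_\ell)\le b_{\ell-1}b_\ell/b$. Also $b_\ell\le a_\ell+2b$. Hence
$$\Pi\,|\Omega(s)|\le|F(s+\mathrm i)|\,\Theta(s),\qquad\Theta=\frac1{a_0a_n}\prod_{0<\ell<n}\Big(\frac1b+\frac2{a_\ell}\Big).\tag{1}$$

Both $F$ and $F'$ are bounded on $\mathbb R+\mathrm i$, and each linear factor of $\Omega$ has modulus at least $1$. The product rule thus gives $\Pi|\Omega'|\le C\Theta$ as well. Each bracket in $\Theta$ is at most $3$, and $\int a_\ell^{-2}\,ds\le2\pi$. So $\int\Theta\le C$ by Cauchy–Schwarz.

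**Discretization.** For $0<\eta\le1$, replacing $\int\Omega$ by $\eta\sum_{j\in\mathbb Z}\Omega(j\eta)$ costs at most $\eta\int|\Omega'|\le C\eta/\Pi$. For $R\ge2$, let
$$J(d)=\big\{j\in\mathbb Z:\ |j\eta|\le R\ \text{ or }\ \big||j\eta|-\sqrt d\big|\le R\big\}.$$
This set has at most $3(2R/\eta+1)$ elements, whatever $d$ is. Keep only the terms with $j\in\bigcap_\ell J(d_{v_\ell})$.

At a discarded point we have $b>R$ and $\big||s|-s_\ell\big|>R$ for some $\ell$. Moreover, $\eta\sum_ja_\ell(j\eta)^{-2}\le C$, and the part of this sum with $\big||j\eta|-s_\ell\big|>R$ is at most $C/R$. If $0<\ell<n$, the $\ell$-th bracket in (1) is at most $3/R$. If $\ell\in\{0,n\}$, Cauchy–Schwarz gains a factor $R^{-1/2}$. The discarded terms therefore contribute at most $CR^{-1/2}/\Pi$.

Let $\widetilde M_n$ be the matrix with the modified walk coefficients. Summing $1/\Pi$ over the walks from $u$ to $v$ gives $(B^n)_{uv}$. So $|M_n-\widetilde M_n|\le C(\eta+R^{-1/2})B^n$ entrywise, and Lemma 9(c) gives
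$$\|M_n-\widetilde M_n\|\le C(\eta+R^{-1/2})(2\sqrt k)^n .$$
Choose $\eta$ and $R$ so that these errors sum to at most $\delta$.

**The network.** Put $\zeta_j=(j\eta+\mathrm i)^2$ and $c_j=\frac{\mathrm i\eta}\pi(j\eta+\mathrm i)F(j\eta+\mathrm i)$. Node $v$ stores its degree, an accumulator, and one complex number for each $j\in J(d_v)$.

The first layer records $d_v$, sets the accumulator to $f(d_v)x_v$, and sets $y^{(0)}_{v,j}=x_v/(\zeta_j-d_v)$. Layer $n+1$ computes
$$y^{(n)}_{v,j}=\frac{-1}{\zeta_j-d_v}\sum_{u\in N(v):\ j\in J(d_u)}y^{(n-1)}_{u,j}$$
and adds $\operatorname{Re}\sum_{j\in J(d_v)}c_jy^{(n)}_{v,j}=\operatorname{Re}(\widetilde M_nx)_v$ to the accumulator. Taking real parts does not increase the error, since $M_n$ is real.

The aggregator can match the channels, because it reads $d_u$ from the states and $d_v$ from the size of the multiset. Piecewise linear interpolation in the degree coordinates makes all maps continuous.

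If $F(s+\mathrm i)\to0$, use $J=\{j:|j\eta|\le R\}$ at every node. By (1), the discarded terms contribute at most $C\sup_{|s|>R}|F(s+\mathrm i)|/\Pi$, so the same argument applies. The aggregation is now a plain sum. ∎

*Proof of the upper bound in Theorem 3.* Let $\sigma=r/(6\sqrt k)$. Choose $F\in\mathcal B_\sigma$ whose distance from $h(s^2)$ is arbitrarily close to $\beta_\sigma(h)$ and at most $\|h\|_\infty$. This distance bounds $\|h(L)-f(L)\|$, and $\|F\|_\infty\le2\|h\|_\infty$. Since $e/6<1/2$, Lemma 11 gives
$$\sum_{n\ge r}\|M_n\|\le4(1+\sqrt2)\,2^{-r}\|h\|_\infty\le10\cdot2^{-r}\|h\|_\infty .$$
Apply Lemma 12 and let $\delta\to0$. ∎

### B.2 The sharp constant

Truncating the walk expansion loses a constant factor in depth. We avoid this loss by duality, using a Krylov filtration in place of graph distance.

**Lemma 13.** Let $F\in\mathcal B_\sigma$, $k,r,\Delta\ge1$ and $a>0$. Some $r$-layer sum-aggregation MPNN computes, on every $G\in\mathcal S_{k,\Delta}$, a linear map whose distance from $f(L)$ is at most
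$$\gamma=(1+\sqrt2)\|F\|_\infty\exp\big(\sigma\sqrt k\sinh a-ar\big).$$

*Proof.* For $0\le d\le\Delta$, let $P_d$ be the coordinate projection onto the nodes of degree $d$. A *word of length $n$* is a product $P_{d_0}AP_{d_1}\cdots AP_{d_n}$. Let $\mathcal W$ be the real span of the words of length less than $r$, viewed as matrix-valued functions on $\mathcal S_{k,\Delta}$.

The space $\mathcal W$ is finite-dimensional. Each of its elements is computed by an $r$-layer sum-aggregation MPNN with one channel per word: the first layer finds the degrees, and each later layer applies $A$ once.

**Duality on one graph.** Fix $G$. The distance from $f(L)$ to $\{W(G):W\in\mathcal W\}$ equals $\operatorname{tr}(K^\top f(L))$ for some $K$ of trace norm at most $1$ that annihilates this space. Take a singular value decomposition $K=\sum_i\mu_iy_ix_i^\top$.

Pass to the disjoint union of one copy of $G$ for each $i$, which again lies in $\mathcal S_{k,\Delta}$. Put $x=\bigoplus_i\sqrt{\mu_i}\,x_i$ and $y=\bigoplus_i\sqrt{\mu_i}\,y_i$. Then $\|x\|,\|y\|\le1$, we have $\langle y,Wx\rangle=0$ for all $W\in\mathcal W$, and the distance equals $\langle y,f(L)x\rangle$.

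**The filtration.** Let $\mathcal K_n$ be the complex span of the vectors $Wx$, for words $W$ of length at most $n$. Put $\mathcal K_{-1}=0$ and $\mathcal K=\bigcup_n\mathcal K_n$. Then
$$x\in\mathcal K_0,\qquad y\perp\mathcal K_{r-1},\qquad D\mathcal K_n\subseteq\mathcal K_n,\qquad A\mathcal K_n\subseteq\mathcal K_{n+1}.$$
Restrict all operators to the invariant subspace $\mathcal K$, and replace $y$ by its projection onto $\mathcal K$. Let $Q$ act as multiplication by $n$ on $\mathcal K_n\ominus\mathcal K_{n-1}$. Since $D$ and $A$ are self-adjoint, $D$ commutes with $Q$, and $L$ is block tridiagonal with respect to the eigenspaces of $Q$.

**The numerical range.** For a unit vector $z\in\mathcal K$, the function
$$q(\theta)=\langle z,e^{-\mathrm i\theta Q}Le^{\mathrm i\theta Q}z\rangle$$
is therefore a trigonometric polynomial of degree at most $1$. For real $\theta$, it is the Laplacian form of the unit vector $e^{\mathrm i\theta Q}z$, whose $D$-form does not depend on $\theta$. By Lemma 9(b), the range of $\sqrt q$ on $\mathbb R$ is an interval $[u-v,u+v]$ with $0\le v\le\sqrt k$. Hence, for some real $\theta_0$ and all complex $\theta$,
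$$q(\theta)=\big(u-ve^{\mathrm i(\theta-\theta_0)}\big)\big(u-ve^{-\mathrm i(\theta-\theta_0)}\big).$$
At $\theta=\mathrm ia$, the two factors satisfy $|\xi_1-\bar\xi_2|=2v\sinh a$. So Lemma 10 applies to $T=e^{aQ}Le^{-aQ}$ with $b=\sqrt k\sinh a$. As $Qx=0$ and $\|e^{-aQ}y\|\le e^{-ar}$, we obtain
$$\langle y,f(L)x\rangle=\langle e^{-aQ}y,f(T)x\rangle\le\gamma .$$

**All graphs at once.** The closed sets $\{W\in\mathcal W:\|W(G)-f(L_G)\|\le\gamma\}$ are thus nonempty. Taking disjoint unions shows that any finitely many of them intersect. Since $\mathcal W$ is finite-dimensional, evaluation on some finite family of graphs is injective, and the corresponding intersection is compact. Hence all the sets have a common element. ∎

## C Lower bounds on sparse graphs

Call a matrix $M$ *$r$-local* if $M_{uv}=0$ whenever $\operatorname{dist}(u,v)>r$. We first show that nonlinearity cannot improve on such matrices.

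**Lemma 14.** Fix a graph and a real matrix $T$. Let $\Phi\colon\mathbb R^V\to\mathbb R^V$ be continuous, and suppose that $\Phi(x)_u$ depends only on the entries of $x$ within distance $r$ of $u$. If $\|\Phi(x)-Tx\|\le\varepsilon\|x\|$ for all $x$, then $\|M-T\|\le\varepsilon$ for some real $r$-local $M$.

*Proof.* By duality, it suffices to show $\operatorname{tr}(K^\top T)\le\varepsilon$ whenever $K$ has trace norm $1$ and $K_{uv}=0$ for $\operatorname{dist}(u,v)\le r$.

Take a singular value decomposition $K=\sum_i\mu_iy_ix_i^\top$ and independent standard Gaussians $g_i$. Put $X=\sum_i\sqrt{\mu_i}\,g_ix_i$ and $Y=\sum_i\sqrt{\mu_i}\,g_iy_i$. Then $\mathbb E[YX^\top]=K$ and $\mathbb E\|X\|^2=\mathbb E\|Y\|^2=1$.

Each $Y_u$ is uncorrelated with the entries of $X$ within distance $r$ of $u$, and hence independent of them. So $\mathbb E\langle Y,\Phi(X)\rangle=0$, and
$$\operatorname{tr}(K^\top T)=\mathbb E\langle Y,TX-\Phi(X)\rangle\le\varepsilon. \qquad∎$$

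Let $G_{k,q,n}$ be the complete $q$-ary tree with levels $0,\dots,n$, with each node replaced by $k$ copies and each edge by $K_{k,k}$. Orienting the edges toward the root shows $G_{k,q,n}\in\mathcal S_k$. Write $E_r(h;I)$ for the best uniform error of approximating $h$ on $I$ by polynomials of degree at most $r$.

**Lemma 15.** If $\mathcal C$ contains $G_{k,q,n}$ for all $n$, then
$$\operatorname{err}_r(h,\mathcal C)\ge E_r\big(h;[k(\sqrt q-1)^2,\ k(\sqrt q+1)^2]\big).$$
With $A$ in place of $L$, the same holds for the interval $[-2k\sqrt q,2k\sqrt q]$.

*Proof.* Let $e_j$ be the normalized indicator of level $j$. These vectors span an $L$-invariant space on which $L$ is tridiagonal. Its off-diagonal entries are $-k\sqrt q$, and its diagonal entries are $k(q+1)$ for $0<j<n$. Put
$$w_\theta=(n+1)^{-1/2}\sum_{j=0}^ne^{\mathrm ij\theta}e_j,\qquad\lambda(\theta)=k(q+1-2\sqrt q\cos\theta).$$
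Then $\|(L-\lambda(\theta))w_\theta\|=O(n^{-1/2})$ uniformly in $\theta$. All spectra lie in $[0,2k(q+1)]$, where $h$ is uniformly continuous. Hence $\langle w_\theta,h(L)w_\theta\rangle\to h(\lambda(\theta))$ uniformly as $n\to\infty$.

For $\varepsilon>\operatorname{err}_r(h,\mathcal C)$, Lemma 14 gives a real $r$-local $M$ with $\|M-h(L)\|\le\varepsilon$. The function $\operatorname{Re}\langle w_\theta,Mw_\theta\rangle$ is a cosine polynomial of degree at most $r$, and so a polynomial of degree at most $r$ in $\lambda(\theta)$. It is within $\varepsilon+o(1)$ of $h(\lambda(\theta))$. For $A$, use $\lambda(\theta)=2k\sqrt q\cos\theta$. ∎

*Proof of the lower bound in Theorem 3.* Put $\varepsilon=\operatorname{err}_r(h,\mathcal S_k)\le\|h\|_\infty$ and $g(s)=h(ks^2)$.

**Local approximants.** For $j\ge1$, Lemma 15 with $q=j^2$ gives an even polynomial $p_j$ of degree at most $2r$ with $|p_j-g|\le\varepsilon$ on $[j-1,j+1]$. Setting $p_{-j}=p_j$ and $p_0=p_1$ extends this to all $j\in\mathbb Z$. For $k=1$, only trees were used.

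For real $s$ with $y=|s-j|\ge1$, Chebyshev's bound on polynomial growth gives
$$|p_j(s)-g(s)|\le3\|h\|_\infty(2y)^{2r}.$$

**Patching.** Let $m=2r+4$, and let $\kappa$ be the probability density proportional to $(\sin(8s)/(8s))^m$. We have $(\sin u/u)^m\ge5/6$ for $|u|\le m^{-1/2}$, so $\kappa(s)\le8\sqrt m\,(8|s|)^{-m}$.

The functions $\psi_j=\kappa*\mathbf 1_{[j-1/2,\,j+1/2]}$ are nonnegative and sum to $1$. For $y\ge1$ they satisfy $\psi_j(s)\le8\sqrt m\,(4y)^{-m}$. Thus $F=\sum_jp_j\psi_j$ obeys
$$|F(s)-g(s)|\le\varepsilon+24\sqrt m\,4^{-r}\|h\|_\infty\sum_{j:\,|s-j|>1}(4|s-j|)^{-4}\le\varepsilon+2^{-r}\|h\|_\infty ,$$
because the last sum is less than $3/256$.

**Exponential type.** For complex $z$, with $C$ independent of $j$,
$$|p_j(z)|\le C(1+|z-j|)^{2r},\qquad|\psi_j(z)|\le Ce^{8m|\operatorname{Im}z|}(1+|z-j|)^{-m}.$$
So $F$ is entire, even, bounded on $\mathbb R$, and of type at most $8m\le48r$. The function $F(s/\sqrt k)$ therefore shows that $\beta_{48r/\sqrt k}(h)\le\varepsilon+2^{-r}\|h\|_\infty$. ∎

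*Proof of Corollary 4.* Parts 1 and 2 follow from Theorem 3 and the facts after Definition 2. For part 3, subtract the limit from $h$. Then $h(s^2)$ is a uniform limit of even real functions $F$ with smooth, compactly supported Fourier transform. These satisfy $F(s+\mathrm i)\to0$, so Lemmas 11 and 12 apply with sum aggregation. ∎

*Proof of Proposition 5.* Constant filters give both upper bounds. For the lower bounds, use Lemma 15 with $k=1$ and $q\to\infty$.

The Laplacian interval has length $4\sqrt q$, so it eventually contains $r+2$ consecutive extrema of $\sin$. A polynomial with error below $1$ would change sign $r+1$ times, which is impossible in degree $r$.

For $A$, a best approximant is bounded by $2\|h\|_\infty$ on $[-2\sqrt q,2\sqrt q]$. By Markov's inequality for polynomials, its derivative there is $O(q^{-1/2})$. For any fixed $\lambda,\lambda'$, its error is thus at least $\frac12|h(\lambda)-h(\lambda')|-o(1)$. ∎

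*Proof of Theorem 6.* For the upper bound, let $\sigma<\tau$ and $F\in\mathcal B_\sigma$. Choose $a>0$ with $\sigma\sinh a<\tau a$. The bound $\gamma$ of Lemma 13 then tends to $0$ as $k\to\infty$, independently of $\Delta_k$. Take the infimum over $F$ and $\sigma$.

For the lower bound, let $\varepsilon_k=\operatorname{err}_{r_k}(h,\mathcal S_{k,\Delta_k})$. The graphs $G_{k,1,n}$ have maximum degree at most $2k$. So Lemma 15 gives polynomials $p_k$ of degree at most $r_k$ with $|p_k-h|\le\varepsilon_k$ on $[0,4k]$. The functions
$$F_k(z)=p_k\big(2k(1-\cos(z/\sqrt k))\big)$$
belong to $\mathcal B_{r_k/\sqrt k}$ and satisfy $\|F_k\|_\infty\le2\|h\|_\infty$.

Pass to a subsequence realizing $\liminf\varepsilon_k$. By Montel's theorem, a further subsequence converges locally uniformly to some $F\in\mathcal B_\tau$. Since $2k(1-\cos(s/\sqrt k))\to s^2$, we get $|F(s)-h(s^2)|\le\liminf\varepsilon_k$ for every real $s$. ∎

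## D Classes of unbounded arboricity and deep networks

The main step is to find, in any dense class, a subgraph whose Laplacian acts on certain signals like a heavily weighted cycle.

**Lemma 16.** Let $\mathcal C$ be closed under subgraphs and have unbounded arboricity. Fix a response $h$, integers $n\ge3$ and $a\ge1$, and $\delta>0$. There are a nonempty $G\in\mathcal C$ and a labeling $c\colon V\to\mathbb Z_n$ such that:

- adjacent nodes have labels differing by $\pm1$;
- for every $\theta\in\frac{2\pi}n\mathbb Z$, the vector $e_\theta=(e^{\mathrm i\theta c(v)})_{v\in V}$ satisfies
$$\|h(L)e_\theta-h(2a\sin^2\theta)\,e_\theta\|\le\delta\sqrt{|V|}.$$

*Proof.* **The subgraph.** Fix $p\in(0,1)$. The class contains bipartite graphs of arbitrarily large minimum degree: take a maximum cut of a graph of large average degree, and repeatedly delete nodes of small degree. Call the sides $X_0$ and $Y_0$, with $|X_0|\ge|Y_0|$.

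Keep each node of $Y_0$ independently with probability $p$, and give it a uniform label. Let $X$ be the set of nodes in $X_0$ that have at least $a$ kept neighbors of every label. If the minimum degree is large enough, each node of $X_0$ lies in $X$ with probability at least $5/6$. By Markov's inequality, some outcome has $|X|\ge|X_0|/2$ and at most $3p|Y_0|\le6p|X|$ kept nodes. Fix this outcome, and for each $x\in X$ fix $a$ kept neighbors of every label.

Now label the nodes of $X$ independently and uniformly. Join each $x\in X$ only to its $2a$ fixed neighbors with labels $c(x)\pm1$. Let $Y$ be the set of kept nodes that receive an edge, and let $G$ be the resulting graph on $X\cup Y$.

For $y\in Y$, let $\nu_y$ be the number of its neighbors labeled $c(y)+1$ minus the number labeled $c(y)-1$. Given the neighborhood of $y$, this is a sum of $d_y$ independent fair signs, so $\nu_y^2/d_y$ has conditional mean $1$. We can therefore fix an outcome with
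$$|Y|\le6p|X|,\qquad\sum_{y\in Y}\nu_y^2/d_y\le6p|X|.\tag{2}$$

**Approximate eigenvectors.** Put $\lambda=2a\sin^2\theta$. Let $w$ equal $e_\theta$ on $X$ and $\cos\theta\cdot e_\theta$ on $Y$. Direct computation gives
$$(Lw)_x=\lambda w_x\quad(x\in X),\qquad(Lw)_y=-\mathrm i\,\nu_y\sin\theta\,e^{\mathrm i\theta c(y)}\quad(y\in Y).$$
So $z=(L-\lambda)w$ is supported on $Y$, and $|z_y|\le|\nu_y|+2a$.

Orienting the edges from $X$ to $Y$ shows $G\in\mathcal S_{2a}$. Lemma 9(a) gives $A\preceq D/2+4aI$, and hence $D\preceq8a(L+I)$. Inverting this and using (2),
$$\langle w,(L-\lambda)^2(L+I)^{-1}w\rangle\le8a\sum_{y\in Y}|z_y|^2/d_y\le C_a\,p|X|,$$
where $C_a$ depends only on $a$.

Since $h$ is bounded and continuous, for every $\eta>0$ there is a $C_\eta$ with
$$|h(t)-h(\lambda)|^2\le\eta+C_\eta\frac{(t-\lambda)^2}{t+1}$$
for all $t\ge0$ and all of the finitely many values of $\lambda$. Thus
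$$\|(h(L)-h(\lambda))w\|^2\le(\eta+C_\eta C_ap)|V|.$$
Finally, $\|w-e_\theta\|^2\le4|Y|\le24p|V|$. Choose first $\eta$ and then $p$ small enough. ∎

*Proof of Theorem 7.* The constant filter $\frac12(\sup h+\inf h)$ gives the upper bound.

For the lower bound, let $\varepsilon>\operatorname{err}_r(h,\mathcal C)$, and take $G$ from Lemma 16 with $n>2r$. By Lemma 14, some $r$-local $M$ has $\|M-h(L)\|\le\varepsilon$. For $\theta\in\frac{2\pi}n\mathbb Z$, locality gives
$$t(\theta):=|V|^{-1}\langle e_\theta,Me_\theta\rangle=\sum_{|j|\le r}t_je^{\mathrm ij\theta}.$$
Discrete Fourier inversion shows $|t_j|\le\|M\|\le\|h\|_\infty+\varepsilon$. Also $|t(\theta)-h(2a\sin^2\theta)|\le\varepsilon+\delta$. Letting $\delta\to0$, we obtain
$$|h(2a\sin^2\theta)-h(2a\sin^2\theta')|\le2\varepsilon+r(r+1)(\|h\|_\infty+\varepsilon)\,|\theta-\theta'|$$
for all $\theta,\theta'$ on the grid. Letting $n\to\infty$ extends this to all real $\theta,\theta'$.

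Given $\lambda,\lambda'\ge0$, let $a\to\infty$, and choose $\theta,\theta'\to0$ with $2a\sin^2\theta=\lambda$ and $2a\sin^2\theta'=\lambda'$. This gives $|h(\lambda)-h(\lambda')|\le2\varepsilon$. ∎

*Proof of Theorem 8.* **Bounded arboricity.** By Theorem 3, each scalar filter of $\Psi$ can be replaced by a linear MPNN with operator-norm error at most $\delta\le1$. Run the replacements for one spectral layer in parallel, and absorb the bias and activation into the last update. Composing the layers gives an MPNN $\Phi$.

Measure feature matrices by $|V|^{-1/2}\|\cdot\|_F$. In this norm the features of $\Psi$ are bounded uniformly over all inputs, because the responses are bounded and $\rho$ is Lipschitz. The error $\epsilon_t$ after $t$ spectral layers therefore satisfies $\epsilon_0=0$ and $\epsilon_{t+1}\le C(\epsilon_t+\delta)$, where $C$ depends only on $\Psi$. The final error bounds $|\overline\Psi-\overline\Phi|$ and tends to $0$ with $\delta$.

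**Unbounded arboricity.** Let $\Phi$ have $r$ layers. For $m\ge1$, put $n=2m+4r+1$. Choose two arcs $U,W\subset\mathbb Z_n$ of $m$ labels each, at cyclic distance greater than $2r$. Take $G$ and $c$ from Lemma 16 with $h(\lambda)=e^{-\lambda}$, and consider the four inputs
$$x_{\pm\pm}=(\pm\mathbf 1_U\pm\mathbf 1_W)\circ c .$$
No ball of radius $r$ contains labels from both arcs. So each node output of $\Phi$ depends on at most one of the two signs, and
$$\overline\Phi(x_{++})+\overline\Phi(x_{--})-\overline\Phi(x_{+-})-\overline\Phi(x_{-+})=0.\tag{3}$$

As $n$ is odd, $|\sin\theta|\ge\sin(\pi/n)$ for every nonzero frequency of $\mathbb Z_n$. Expanding any $\xi\colon\mathbb Z_n\to[-1,1]$ in characters thus gives
$$|V|^{-1/2}\big\|e^{-L}(\xi\circ c)-\bar\xi\,\mathbf 1\big\|\le n\big(\delta+e^{-2a\sin^2(\pi/n)}\big),$$
where $\bar\xi$ is the mean of $\xi$ over $\mathbb Z_n$.

Let $a\to\infty$ and $\delta\to0$. Then $\overline\Psi(x_{++})\to2m/n$, while the other three values tend to $0$. Comparing with (3) gives $\sup|\overline\Psi-\overline\Phi|\ge m/(2n)$, which tends to $1/4$ as $m\to\infty$. ∎
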